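# Markov Chain Monte Carlo Based on Two Deterministic Transformations

Claude

*Autonomous unpublished manuscript*

## Abstract

The transformation-based Markov chain Monte Carlo (TMCMC) method of Dutta and Bhattacharya (2014) updates a $d$-dimensional vector using one scalar random variable together with $d$ random signs. In this article we show that both can be replaced by two coin flips. We exhibit two piecewise linear, volume-preserving homeomorphisms of $\mathbb R^d$ and study the Metropolis chain that proposes one of them or one of their inverses. For every target whose log-density has a Lipschitz gradient, the Dirichlet form of this chain dominates that of random walk Metropolis at its usual scale, up to a factor that depends on neither the target nor the dimension. No convexity is assumed.

For strongly log-concave targets with condition number $\kappa$, the chain has spectral gap at least $c/(\kappa d)$ and mixes in $O(\kappa d\log(\kappa d))$ iterations from a Gaussian start. A version with ten transformations is equally efficient on arbitrarily fine grids and can be started at a fixed point. For fixed $\kappa$, the number of coin flips it needs is optimal up to a constant factor.

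We also show that one transformation of $\mathbb R^d$ never gives a spectral gap, and that no target-independent proposal improves on the order $1/(\kappa d)$.

## 1 Introduction

Markov chain Monte Carlo (MCMC) methods ordinarily consume more randomness per iteration as the dimension grows. Random walk Metropolis (RWM) draws $d$ normal variables. The random-scan Gibbs sampler draws one of $d$ indices and a real number. Dutta and Bhattacharya (2014), henceforth DB, argued that deterministic transformations can take over most of this work, and that a single scalar $\epsilon$ can drive a joint update of all coordinates. Their additive move is $x\mapsto x+\epsilon z$, with $z\in\{-1,1\}^d$. The dimension is still present here, in the choice among $2^d$ move types. Their proposal therefore raises a basic question. Can the randomness in a move be made independent of the dimension without slowing the chain down?

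### 1.1 Overview of the contributions

We show that it can. The variable $\epsilon$ may be removed altogether, and four move types suffice. The resulting chain matches RWM up to a constant factor, simultaneously for all smooth targets and all square-integrable functions. Its two transformations cost $O(d)$ operations and depend on the target only through a step size.

For additive TMCMC, Dey and Bhattacharya (2016, 2017) established geometric ergodicity and diffusion limits. For strongly log-concave targets, relaxation times of order $\kappa d$ are known for RWM (Andrieu et al., 2024) and for the Gibbs sampler (Ascolani et al., 2024). To our knowledge, no bound polynomial in $d$ was known on this class for a Metropolis chain whose number of possible proposals is bounded independently of $d$.

The usual proofs rely on an overlap between the transition laws from nearby points, or on a smooth component of the kernel (Andrieu and Power, 2026). Our chain on $\mathbb R^d$ has neither: its laws from almost any two starting points are mutually singular at all times. We first prove an expansion inequality for Lebesgue measure, in the tradition of Margulis (1973) and Gabber and Galil (1981). We then transfer it to arbitrary smooth targets with no loss in the dimension.

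Section 2 describes the algorithms and Section 3 states the main theorems. Section 4 applies them to log-concave targets, Section 5 discusses optimality, and Section 6 concludes. The proofs are in the appended supplement, whose sections carry the prefix "S-". Sections S-1 to S-6 prove the main theorems, Sections S-7 and S-8 prove the remaining results, and Section S-9 compares our construction with earlier work on expanders and derandomization.

## 2 TMCMC algorithms with a bounded number of move types

### 2.1 Informal discussion

Split the state into two halves, $x=(a,b)$, and let $\sigma$ be a small step size. Under a smooth target, each fractional part of $b/\sigma$ is nearly uniform, so these fractional parts can serve as the increments of $a$. Moving $a$ changes its own fractional parts, which can then serve as the increments of $b$. It remains only to choose a half and a direction.

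Such a chain reuses its increments indefinitely, so it might have nearly conserved quantities. It might also become trapped at points where all its few proposals are bad. Two features prevent this. The two moves are far from commuting. In addition, the forward and backward moves have exactly opposite displacements, so they cannot both lower the density by much.

### 2.2 Formal set-up

Let $U:\mathbb R^d\to\mathbb R$ have an $L$-Lipschitz gradient, and put

$$\theta=L\sigma^2d .$$

The state space $\mathcal X$ is either $\mathbb R^d$, with Lebesgue measure $\lambda$, or a grid $h\mathbb Z^d$, with $\lambda$ equal to $h^d$ times counting measure. We assume $\int e^{-U}d\lambda<\infty$. We write $\pi\propto e^{-U}$ for both the target and its density with respect to $\lambda$.

A *shear* is a map $T(a,b)=(a+v(b),b)$, for some splitting of the coordinates. It preserves $\lambda$, and its backward transformation is $T^{-1}(a,b)=(a-v(b),b)$. Let $s$ be the triangle wave of period one, given by $s(t)=1-4|t|$ for $|t|\le 1/2$, and apply it to vectors coordinatewise.

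**Example 1: two transformations of $\mathbb R^d$.** Let $d$ be even and $a,b\in\mathbb R^{d/2}$. The family $\mathcal T$ consists of

$$T_1(a,b)=\big(a+\sigma s(b/\sigma),\,b\big),\qquad T_2(a,b)=\big(a,\,b+\sigma s(a/\sigma)\big).$$

An odd dimension is handled by appending an independent $N(0,1/L)$ coordinate.

**Example 2: ten transformations of a grid.** Let $d\ge2$, let $q$ be any positive multiple of 6, and let $h=\sigma/q$. For integer $k$, define $(s_1,s_2)(k/q)$ to be $(1,0)/q$, $(0,1)/q$ or $(-1,-1)/q$ according as $k\equiv0,1$ or $2$ modulo 3. The family $\mathcal T$ consists of:

1. the translations by $he_1$ and by $he_2$;
2. the two maps of Example 1 acting on $(x_1,x_2)$ alone;
3. six *sweeps*, one for each parity and each $w\in\{s,s_1,s_2\}$, which add $\sigma w(x_{i-1}/\sigma)$ to $x_i$ for every $i\ge2$ of that parity.

All ten are shears of $h\mathbb Z^d$.

---

**Algorithm 2.1.** TMCMC with finitely many transformations

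- Input: a starting point $x^{(0)}$ and a run length $n$.
- For $t=0,\dots,n-1$:
  1. Choose $T\in\mathcal T$ and $z\in\{-1,1\}$ uniformly, and put $x'=T^{z}x^{(t)}$.
  2. Set $x^{(t+1)}=x'$ with probability $\min\{1,\pi(x')/\pi(x^{(t)})\}$, and $x^{(t+1)}=x^{(t)}$ otherwise.

---

This is the algorithm of DB with unit Jacobians, equal move-type probabilities and no $\epsilon$, where we allow one coordinate to influence the move of another. Its kernel $P$ is $\pi$-reversible, with Dirichlet form

$$\mathcal E(f)=\langle f,(I-P)f\rangle_\pi=\frac1{2|\mathcal T|}\sum_{T\in\mathcal T}\mathcal E_T(f),\qquad \mathcal E_T(f)=\int(f\circ T-f)^2\min(\pi,\pi\circ T)\,d\lambda .$$

The spectral gap is $\operatorname{Gap}(P)=\inf_f\mathcal E(f)/\operatorname{Var}_\pi f$. The letters $c,C$ denote positive absolute constants, and $\asymp$ means equality up to such constants.

## 3 Efficiency of finitely many transformations in high dimensions

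For a probability density $\mu=e^{-V}$ on $\mathbb R^d$, let $\mathcal L=-\operatorname{tr}\nabla^2+\nabla V\cdot\nabla$ and define

$$K_\mu(f)=\inf_{g\in H^1(\mu)}\big\{\|f-g\|_\mu^2+\sigma^2\|\nabla g\|_\mu^2\big\}=\Big\langle f,\frac{\sigma^2\mathcal L}{1+\sigma^2\mathcal L}f\Big\rangle_\mu .\tag{3.1}$$

The infimum is attained at $g=(1+\sigma^2\mathcal L)^{-1}f$. This is the Dirichlet form of the ideal sampler that runs the exact Langevin diffusion for an exponential time of mean $\sigma^2$.

### 3.1 Continuous case

**Theorem 3.1.** *There is an absolute constant $\theta_0>0$ such that, whenever $\theta\le\theta_0$, the chain of Example 1 satisfies*

$$c\,K_\pi(f)\le\mathcal E(f)\le C\,K_\pi(f)\qquad\text{for all }f\in L^2(\pi).$$

*In particular, $\operatorname{Gap}(P)\asymp\sigma^2/(\sigma^2+C_\pi)$, where $C_\pi\in(0,\infty]$ is the Poincaré constant of $\pi$.*

Let $P_W$ be the Metropolis kernel with a symmetric additive increment $W$, and let $\mathcal E_W$ be its Dirichlet form. Write $\operatorname{av}(f,P)$ for the asymptotic variance of the ergodic averages of $f$.

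**Corollary 3.2.** *In the setting of Theorem 3.1, suppose that $E[WW^{\top}e^{L|W|^2/8}]\le B\sigma^2I$ with $B\ge1$. The exponential factor may be omitted if $U$ is convex. Then, for all $f\in L^2(\pi)$,*

$$\mathcal E_W(f)\le CB\,\mathcal E(f),\qquad \operatorname{av}(f,P)\le CB\{\operatorname{av}(f,P_W)+\operatorname{Var}_\pi f\}.$$

Take $\theta=\theta_0$. For RWM with proposal variance $\ell^2/(Ld)$ and $d\ge\ell^2$, the constant $B$ can be taken to depend only on $\ell$. The same holds for additive TMCMC at that scale with half-normal $\epsilon$, provided that $U$ is convex or $\ell<2$.

### 3.2 Discrete case

From a fixed point, the chain of Example 1 stays in a countable set. Convergence in total variation therefore requires a continuously distributed start. One might suspect that the missing randomness is merely stored in the digits of that start. The grid version shows that no such store is needed.

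The *cell* of a grid point $x$ is $x+Q$, where $Q=[-h/2,h/2)^d$. For a function $f$ on the grid, $\tilde f$ denotes its extension to $\mathbb R^d$ that is constant on cells.

**Theorem 3.3.** *Consider Example 2 with $\theta\le\theta_0$. There is a probability density $\mu=e^{-V}$ on $\mathbb R^d$ such that*

$$\mathcal E(f)\asymp K_\mu(\tilde f)\qquad\text{for all }f\in L^2(\pi).$$

*It gives each cell the $\pi$-probability of its centre, up to a factor $e^{\pm2\theta}$. Moreover, $\nabla V$ is $2L$-Lipschitz, and $V$ is $m$-strongly convex whenever $U$ is. The constants do not depend on $q$.*

## 4 Application to strongly log-concave targets

Let $U$ be $m$-strongly convex with minimizer $x_*$, and put $\kappa=L/m$. Take $\sigma^2=\theta_0/(Ld)$, and let $\bar P=(I+P)/2$ be the lazy chain.

**Theorem 4.1.** *In both examples, $\operatorname{Gap}(P)\ge c/(\kappa d)$. For $0<\varepsilon<1$ and any initial law $\nu\ll\pi$, we have $\|\nu\bar P^n-\pi\|_{TV}\le\varepsilon$ as soon as*

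$$n\ge C\Big\{\log\Big\|\frac{d\nu}{d\pi}\Big\|_\pi+\kappa d\log\frac{\kappa d}{\varepsilon}\Big\}.$$

*In particular:*

*(a) In Example 1, started from $N(x_*,I/L)$, $C\kappa d\log(\kappa d/\varepsilon)$ iterations suffice.*

*(b) In Example 2, started at a grid point nearest to $x_*$, $C\{d\log q+\kappa d\log(\kappa d/\varepsilon)\}$ iterations suffice. The grid target is within total variation distance $C/q^2$ of the law of an exact continuous sample rounded to the grid.*

Part (a) has the same order as the bound of Andrieu et al. (2024) for RWM, which draws $d$ normal variables per iteration. Our acceptance step can be performed by revealing the binary digits of a uniform variable one at a time, at an average cost of two flips. A whole iteration thus uses $O(1)$ flips on average, and (b) also bounds the expected total number of random bits.

## 5 Discussion on optimality

The first result shows that two is the smallest possible number of transformations. It also shows that the additive and multiplicative transformations of DB cannot give a spectral gap with a discrete $\epsilon$.

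**Proposition 5.1.** *Let $\pi$ be a positive density on $\mathbb R^d$. Let $\mathcal T$ be a countable family of commuting Borel bijections which, together with their inverses, preserve null sets. Every $\pi$-reversible chain that either stays put or moves by some $T^{\pm1}$, $T\in\mathcal T$, has spectral gap zero.*

Next, no amount of extra randomness improves the order of the gap, unless the proposal uses more information about the target than $m$ and $L$.

**Proposition 5.2.** *Let $d\ge4$ and $0<m\le L$, and fix any proposal kernel on $\mathbb R^d$. There is a Gaussian target with precision matrix between $mI$ and $LI$ for which the Metropolis–Hastings chain has spectral gap at most $3/\{\kappa(d-3)\}$.*

Finally, for fixed $\kappa$ and $\varepsilon\le1/4$, the count of random bits in Theorem 4.1(b) has the optimal order among all algorithms.

**Proposition 5.3.** *Suppose that an algorithm driven by fair coin flips has output within total variation distance $1/4$ of the grid target in Theorem 4.1(b). With probability at least $1/2$, it uses more than $d\log_2(q\sqrt d)-2$ flips.*

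## 6 Summary, conclusions and future work

We have shown that the randomness in a Metropolis proposal need not grow with the dimension. Two fixed transformations match RWM on every smooth target, and ten achieve the same order of efficiency at every finite precision. The saving is in randomness, while the number of density evaluations keeps the order known for RWM.

Our constants are absolute but poor, and we make no claim of practical superiority. It would be interesting to find the best constants, to replace the triangle wave by a sine, and to treat uniform distributions on convex bodies.

---

# Supplement

Except in the proofs of Propositions 5.1 and 5.2, we rescale so that $\sigma=1$, and add a constant to $U$ so that $\pi=e^{-U}$. We assume $\theta=Ld\le1/12$. Every displacement then has length at most $\sqrt d$, and $h=1/q$. In the continuous case we put $Q=\{0\}$ and $\tilde f=f$.

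## S-1 Expansion under the reference measure

Write $\mathbf e(t)=\exp(2\pi it)$, the only place where $\pi$ denotes the number. Let $\|t\|_{\mathbb Z}$ be the distance from $t$ to the integers, so that $\|t\|_{\mathbb Z}\le|\mathbf e(t)-1|\le7\|t\|_{\mathbb Z}$.

For complex $F\in L^2(\lambda)$, let $\hat F$ be the Fourier transform with kernel $\mathbf e(-\xi\cdot x)$. The frequency $\xi$ ranges over $\mathbb R^d$, or over $[-q/2,q/2)^d$ in the grid case. Put

$$N(F)=\int\min(1,|\xi|^2)|\hat F(\xi)|^2d\xi,\qquad \mathcal G(F)=\sum_{T\in\mathcal T}\|F\circ T-F\|_\lambda^2 .$$

For functions on the grid,

$$N(F)\le N(\tilde F)\le CN(F).\tag{S.1}$$

Indeed, for $l\in\mathbb Z^d$ the transform of $\tilde F$ at $\xi+ql$ is $\hat F(\xi)\prod_i\operatorname{sinc}(\xi_i/q+l_i)$, with the normalized sinc function. The squares of these products sum to one over $l$. The square with $l=0$ is at least $1-C|\xi|^2$, and always $|\xi+ql|\ge|\xi|$.

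**Lemma S-1.** *In both examples, $N(F)\le C\,\mathcal G(F)$.*

*Proof.* We treat the examples together. The argument for Example 1 does not use Step 1.

*Step 1: the first coordinate of the grid.* Fix $x_3,\dots,x_d$, and apply the continuous case of the lemma in dimension two to the extension of $F$ in $(x_1,x_2)$. Since $s$ is 4-Lipschitz, $T_j$ maps the cell of $x$ into the cells of $T_jx+khe_j$ with $|k|\le3$. The increments of the extension are therefore controlled by those of $F$ under the four transformations in items 1 and 2. Using (S.1) and summing over $x_3,\dots,x_d$ gives

$$\int\min(1,\xi_1^2)|\hat F|^2d\xi\le C\,\mathcal G(F).\tag{S.2}$$

*Step 2: reduction to an uncertainty principle.* Write $x=(a,b)$ and $\xi=(\alpha,\beta)$. On the grid, $a$ and $b$ are the odd and the even coordinates, which keep their original indices. Put $r(\alpha)=\min(1/2,|\alpha|)$ and

$$\Omega_\alpha=\begin{cases}\{\beta:|\beta|_\infty\le\max(1/2,|\alpha|_\infty)\}&\text{in Example 1,}\\ \{\beta:\iota(\beta)\ge \iota(\alpha)\}&\text{in Example 2.}\end{cases}$$

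Here $\iota(\alpha)$ is the first index $i$ with $|\alpha_i|\ge1/2$, or $\infty$ if there is none. Define $r(\beta)$ and $\Omega_\beta$ symmetrically.

At least one of $\beta\in\Omega_\alpha$ and $\alpha\in\Omega_\beta$ always holds. If $r(\beta)<r(\alpha)$, then $|\beta|<1/2$ and the first one holds. By symmetry,

$$r(\alpha)^2\mathbf 1_{\beta\in\Omega_\alpha}+r(\beta)^2\mathbf 1_{\alpha\in\Omega_\beta}\ge\tfrac12\{r(\alpha)^2+r(\beta)^2\}.\tag{S.3}$$

Let $\delta$ be a small absolute constant. Let $E_\alpha$ be the set of $b$ with $\|\alpha\cdot v(b)\|_{\mathbb Z}<\delta^2r(\alpha)$ for every $v$ in the following list: the displacement of $T_1$ in Example 1, and the displacements of the three sweeps that move $a$ in Example 2. On the grid, call $\alpha$ *exceptional* if $|\alpha_1|>\delta r(\alpha)$. We claim that, for non-exceptional $\alpha\neq0$,

$$\int_{E_\alpha}|G|^2\le\tfrac13\|G\|^2\quad\text{whenever }\hat G\text{ is supported in }\Omega_\alpha.\tag{S.4}$$

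We also claim the statement with the two blocks exchanged, for which no frequency is exceptional and the proof is the same.

Assume this for now. Let $F_\alpha(b)$ be the partial Fourier transform in $a$, and let $\Pi_\alpha$ be the projection onto frequencies in $\Omega_\alpha$. Taking adjoints in (S.4) gives $\|\Pi_\alpha\mathbf 1_{E_\alpha}\|^2\le1/3$. The inequality $(u+u')^2\le\frac65u^2+6u'^2$ then yields

$$r(\alpha)^2\|\Pi_\alpha F_\alpha\|^2\le\tfrac25r(\alpha)^2\|F_\alpha\|^2+6\delta^{-4}\sum_v\|(\mathbf e(\alpha\cdot v)-1)F_\alpha\|^2 .$$

By Plancherel's theorem, the last sum integrates over $\alpha$ to at most $\mathcal G(F)$. By (S.2), the left side integrates over the exceptional $\alpha$ to at most $C\delta^{-2}\mathcal G(F)$.

Add the corresponding estimate for the other block, and put $X=\int\{r(\alpha)^2+r(\beta)^2\}|\hat F|^2$. Then (S.3) gives $\frac12X\le\frac25X+C\mathcal G(F)$. Since $N(F)\le4X$, the lemma follows.

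It remains to prove (S.4). Write $r=r(\alpha)$.

*Step 3: the case $|\alpha|_\infty\le\delta r$.* Here $\hat G$ is supported in $[-1/2,1/2]$ in each coordinate. The Fourier transform of $|G|^2$ therefore vanishes at all nonzero integer frequencies, so the periodization of $|G|^2$ is constant. Since $E_\alpha$ is periodic, it suffices to show that $\Pr(b\in E_\alpha)\le1/3$ for $b$ uniform over a period.

Use the move with wave $s$, and put $\Phi=\alpha\cdot v(b)=\sum\alpha_i\eta_i$. The $\eta_i$ are independent, symmetric, bounded by one, and have variance at least $c$. At most the index 1 is missing from the sum, so the coefficients present satisfy $\sum\alpha_i^2\ge r^2/2$.

Let $M=\lfloor1/(14\delta r)\rfloor$. For $0\le k<M$ we have $|k\alpha_i|\le1/14$, and hence $|E\,\mathbf e(k\Phi)|\le e^{-ck^2r^2}$. On $E_\alpha$ we have $|\mathbf e(k\Phi)-1|\le1/2$ for all these $k$. Thus

$$\Pr(b\in E_\alpha)\le4E\Big|\frac1M\sum_{k<M}\mathbf e(k\Phi)\Big|^2\le\frac8M\sum_{k\ge0}e^{-ck^2r^2}\le C\delta .$$

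*Step 4: the case $|\alpha|_\infty>\delta r$ in Example 1.* Choose $i$ with $|\alpha_i|=|\alpha|_\infty$, and fix all coordinates of $b$ except $t=b_i$. As a function of $t$, $G$ has frequencies in $[-\omega,\omega]$, where $\omega=\max(1/2,|\alpha_i|)$.

Partition the line into intervals $J$ of length $1/\omega$. On each of them, the phase $\alpha_is(t)+\text{const}$ has boundedly many linear pieces. Each piece has slope $\pm4\alpha_i$ and variation at most 4. Hence the section of $E_\alpha$ meets $J$ in measure at most $C\delta^2r/|\alpha_i|\le C\delta/\omega$. Moreover,

$$\sum_J\sup_J|G|^2\le\omega\|G\|^2+2\|G\|\,\|\partial_tG\|\le C\omega\|G\|^2 .$$

Multiplying these bounds and integrating over the other coordinates gives $\int_{E_\alpha}|G|^2\le C\delta\|G\|^2$.

*Step 5: the case $|\alpha|_\infty>\delta r$ in Example 2.* Take $i=\iota(\alpha)$ if this is finite, and otherwise take $i$ maximizing $|\alpha_i|$. Then $|\alpha_i|>\delta r$, so $i\ge2$. Also $|\beta_{i-1}|<1/2$ on $\Omega_\alpha$.

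Fix all coordinates of $b$ except $t=b_{i-1}$. As in Step 3, the $q$ residues of $t$ modulo one carry equal shares of $|G|^2$. We bound the proportion of residues that lie in $E_\alpha$.

Suppose first that $|\alpha_i|/q\ge2\delta^2r$. Changing the class of $qt$ modulo 3 changes the phase of the $s_1$-sweep or of the $s_2$-sweep by exactly $\pm\alpha_i/q$. Since $\|\alpha_i/q\|_{\mathbb Z}=|\alpha_i|/q$, at most one class meets $E_\alpha$. The proportion is at most $1/3$.

Otherwise, the phase $\alpha_is(t)+\text{const}$ stays within $5\delta^2r$ of the integers on the whole cell of any grid point in $E_\alpha$. For continuous uniform $t$, the value $s(t)$ is uniform on $[-1,1]$. The proportion is therefore at most $C\delta^2r(1+1/|\alpha_i|)\le C\delta$.

A sufficiently small $\delta$ gives (S.4) in every case. ∎

## S-2 A smooth density associated with the target

Let $\Lambda(p)$ be the logarithm of the average of $e^{p\cdot y}$ over $y\in Q$, and put $\varphi_p(y)=e^{-p\cdot y-\Lambda(p)}$. The function $\Lambda$ is even, $0\le\nabla^2\Lambda\le h^2I/4$, and $\varphi_p$ has average one on $Q$. In the continuous case, $\Lambda=0$ and $\varphi_p=1$.

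**Lemma S-2.** *There is a probability density $\mu=e^{-V}$, with $V$ smooth, all derivatives of order at least two bounded, and $\|\nabla^2V\|\le2L$, such that for $x\in\mathcal X$, $y\in Q$ and $p=\nabla U(x)$,*

$$e^{-2\theta}\le\frac{\mu(x+y)}{\pi(x)\varphi_p(y)}\le e^{2\theta},\qquad|\nabla V(x+y)-p|\le2\theta .\tag{S.5}$$

*If $U$ is $m$-strongly convex, so is $V$.*

*Proof.* In the continuous case let $V_0=U$. On the grid let

$$V_0(x)=\max_u\{U(x+u)-\Lambda^*(u)\},$$

where $\Lambda^*$ is the Legendre transform of $\Lambda$. This transform is 4-strongly convex, is infinite outside $Q$, and tends to infinity at the boundary of $Q$. The maximizer $u(x)$ is therefore unique and solves $u=\nabla\Lambda(\nabla U(x+u))$. This equation shows that $u$ is $\frac13$-Lipschitz. By the envelope theorem, $\nabla V_0(x)=\nabla U(x+u(x))$, which is $2L$-Lipschitz. As a supremum of translates of $U$ minus constants, $V_0$ inherits strong convexity.

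Expanding $U(x+y+u)$ about $x$, with $|y+u|\le\sqrt d$, and maximizing over $u$ gives

$$|V_0(x+y)-U(x)-p\cdot y-\Lambda(p)|\le\theta/2 .$$

The formula for the gradient gives $|\nabla V_0(x+y)-p|\le\theta$.

In both cases, convolve $V_0$ with an even mollifier narrow enough to change $V_0$ by at most $\theta/2$ and $\nabla V_0$ by at most $\theta$. The resulting total mass lies in $[e^{-\theta},e^{\theta}]$, and normalizing gives $V$. ∎

From now on $K=K_\mu$. We record one consequence of the Hessian bound. Fix some coordinates, possibly none, and condition $\mu$ on a cube of side at most one in the others. By Taylor's theorem, the conditional density is within a factor $e^{\pm C\theta}$ of a product of truncated exponential densities. Each factor has Poincaré constant at most one (Payne and Weinberger, 1960). By tensorization and bounded perturbation,

$$\text{these product laws and these conditional laws have Poincaré constant at most }C.\tag{S.6}$$

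## S-3 A lower bound with an error term

**Lemma S-3.** *For real $f\in L^2(\pi)$, we have $K(\tilde f)\le CD$, where $D=\mathcal E(f)+\theta\|f\|_\pi^2$.*

*Proof.* Put $F=f\sqrt\pi$, and $F_t=Fe^{itU}$ for $0\le t\le1$.

*Step 1: passage to the reference measure.* Fix $T\in\mathcal T$, and let a prime denote composition with $T$. Put $\tau=\tanh\{(U'-U)/4\}$. Since $\sqrt{\pi'/\pi}=(1-\tau)/(1+\tau)$,

$$(1+|\tau|)(f'-f)\sqrt{\min(\pi,\pi')}=(F'-F)+\tau(F'+F).$$

Square and integrate. Since $T$ preserves $\lambda$,

$$\int\{(F'-F)^2+\tau^2(F'+F)^2\}\,d\lambda\le4\mathcal E_T(f)+2\int(\tau-\tau\circ T^{-1})F^2d\lambda .$$

Because $T^{\pm1}x=x\pm v$ with the same $v$,

$$|\tau-\tau\circ T^{-1}|\le\tfrac14|U(x+v)-2U(x)+U(x-v)|\le\theta/4 .$$

Using $2|\tau F|\le|\tau(F'+F)|+|F'-F|$, we obtain $\|F'-F\|^2+\|\tau F\|^2\le CD$. Now $|F_t'-F_t|\le|F'-F|+C|\tau F|$. Lemma S-1 therefore gives

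$$N(F_t)\le CD\qquad(0\le t\le1).\tag{S.7}$$

*Step 2: the region of large gradient.* Let $z$ be uniform on $\{-1,1\}^d$. By Plancherel's theorem, $E\|F_t(\cdot+z)-F_t\|^2\le CN(F_t)$. Also,

$$|F(x)|\,\big|e^{it\{U(x+z)-U(x)\}}-1\big|\le|F_t(x+z)-F_t(x)|+|F(x+z)-F(x)| .$$

Square and integrate over $x$, $z$ and $t$, using three facts:

- $\int_0^1|e^{itu}-1|^2dt\ge c\min(1,u^2)$;
- $|U(x+z)-U(x)-z\cdot\nabla U(x)|\le\theta/2$;
- $\Pr(|z\cdot p|\ge|p|/2)\ge3/16$, by the Paley–Zygmund inequality.

Together with (S.7), these give

$$\int F^2\min(1,|\nabla U|^2)\,d\lambda\le CD.\tag{S.8}$$

*Step 3: construction of a competitor in (3.1).* Put $H=\tilde f\sqrt\mu$. The average of $(\sqrt{\varphi_p}-1)^2$ over $Q$ is

$$2-2e^{\Lambda(p/2)-\Lambda(p)/2}\le\min(2,|p|^2).$$

Hence (S.5) and (S.8) give $\|H-\tilde F\|^2\le CD$. With (S.1), (S.5) and (S.7), it follows that

$$N(H)+\|(1-\chi)H\|^2\le CD,\qquad\text{where }\chi=(1-|\nabla V|)_+ .$$

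Split $H=H_1+H_2$ into the frequencies $|\xi|\le1$ and $|\xi|>1$. Then $\|\nabla H_1\|^2+\|H_2\|^2\le CD$ and $\|H_1\|\le C\|f\|_\pi$.

Take $g=\chi H_1/\sqrt\mu$. Since $|\nabla\chi|\le2L$ and $\chi|\nabla V|\le1-\chi$,

$$\|\tilde f-g\|_\mu\le\|H_2\|+\|(1-\chi)H\|,$$

$$\|\nabla g\|_\mu=\big\|\nabla(\chi H_1)+\tfrac12\chi H_1\nabla V\big\|\le\|\nabla H_1\|+2L\|H_1\|+\|(1-\chi)H\|+\|H_2\| .$$

Both are at most $C\sqrt D$, because $L^2\le\theta$. ∎

## S-4 The upper bound

In the grid case, extend each $T\in\mathcal T$ to $\mathbb R^d$ so that it translates the cell of $x$ onto the cell of $Tx$. This replaces the waves by step functions. In both cases, all waves have period one, are bounded by one, and have mean zero. Put

$$\mathcal F_T(f)=\int_{\mathbb R^d}(f\circ T-f)^2\min(\mu,\mu\circ T)\,dx .$$

**Lemma S-4.** *$\mathcal F_T(f)\le CK(f)$ for all $f\in L^2(\mu)$.*

*Proof.* Write $T(a,b)=(a+v(b),b)$ and let $g\in C_c^\infty$. Partition the $b$-space into unit cubes $\Gamma$. Given $a$ and $\Gamma$, let $p$ be the value of $\nabla_bV(a,\cdot)$ at the centre of $\Gamma$. Let $\nu_{a,\Gamma}$ be the probability law on $\Gamma$ with density proportional to $e^{-p\cdot b}$, and put $Z(a,\Gamma)=\int_\Gamma\mu(a,b)\,db$.

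For $b\in\Gamma$ and $0\le u\le1$, the Hessian bound gives

$$\mu(a,b)\,db\asymp Z(a,\Gamma)\,\nu_{a,\Gamma}(db),\qquad\nu_{a,\Gamma}\asymp\nu_{a+uv(b),\Gamma},$$

$$\min(\mu,\mu\circ T)(a,b)\le C\mu(a+uv(b),b).$$

Introduce $b^*\sim\nu_{a,\Gamma}$, and write $g(a+v,b)-g(a,b)$, with $v=v(b)$, as

$$\{g(a+v,b)-g(a+v,b^*)\}+\int_0^1v\cdot\nabla_ag(a+uv,b^*)\,du+\{g(a,b^*)-g(a,b)\}.$$

Square, integrate, and translate the variable $a$ in each term. The three comparisons above yield

$$\mathcal F_T(g)\le C\sum_\Gamma\int Z(a,\Gamma)\,E\Big[\{g(a,b)-g(a,b^*)\}^2+\{v(b)\cdot\nabla_ag(a,b^*)\}^2\Big]da,$$

where $b$ and $b^*$ are now independent with law $\nu_{a,\Gamma}$.

By (S.6), the first term contributes at most $C\|\nabla g\|_\mu^2$. For the second, the components of $v(b)$ are independent and bounded by one. The mean of a wave in $b_j$ vanishes at $p_j=0$, and its derivative in $p_j$ is a covariance bounded by one. Hence $|Ev(b)|\le1+|p|$, a bound that also covers the two translations. Consequently $E(v(b)\cdot\zeta)^2\le C(1+|p|^2)|\zeta|^2$ for every fixed vector $\zeta$. As $|p|\le|\nabla V(a,b^*)|+1$, we obtain

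$$\mathcal F_T(g)\le C\int(1+|\nabla V|^2)|\nabla g|^2d\mu .$$

For $\phi\in C_c^\infty$, integration by parts gives

$$\int|\nabla V|^2\phi^2d\mu=\int(\phi^2\operatorname{tr}\nabla^2V+2\phi\nabla\phi\cdot\nabla V)\,d\mu,$$

and hence $\int|\nabla V|^2\phi^2d\mu\le4\theta\|\phi\|_\mu^2+4\|\nabla\phi\|_\mu^2$. Apply this to each $\partial_ig$, and use Bochner's identity

$$\sum_i\|\nabla\partial_ig\|_\mu^2=\|\mathcal Lg\|_\mu^2-\int\nabla g^\top\nabla^2V\,\nabla g\,d\mu .$$

The result is $\mathcal F_T(g)\le C(\|\nabla g\|_\mu^2+\|\mathcal Lg\|_\mu^2)$. This extends to the domain of $\mathcal L$, for which $C_c^\infty$ is a core (Bakry et al., 2014).

Finally take $g=(1+\mathcal L)^{-1}f$. Then $\mathcal Lg=f-g$, so $\mathcal F_T(g)\le CK(f)$. Also $\mathcal F_T(f-g)\le4\|f-g\|_\mu^2\le4K(f)$. ∎

## S-5 Removal of the error term

The error coefficient $\theta$ in Lemma S-3 is a constant, while the gap we seek is of order $1/d$ or smaller. That lemma alone therefore gives no gap. The next result removes the error by applying the inequality to nonlinear functions of $f$.

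**Proposition S-5.** *Let $\mathcal F(f)=\int\{f(x)-f(y)\}^2\,\mathsf n(dx,dy)$, where $\mathsf n$ is a nonnegative measure with absolutely continuous marginals. Suppose that, for some $A\ge1$ and all $f\in L^2(\mu)$,*

$$\mathcal F(f)\le AK(f),\qquad K(f)\le A\{\mathcal F(f)+\theta\|f\|_\mu^2\}.\tag{S.9}$$

*There are $\theta_A,c_A>0$, depending only on $A$, such that $\mathcal F\ge c_AK$ whenever $\theta\le\theta_A$.*

*Proof.* In this proof, constants may depend on $A$, and norms are in $L^2(\mu)$ unless indicated. Let $S_t=e^{-t\mathcal L}$ be the semigroup of $dX_t=-\nabla V(X_t)dt+\sqrt2\,dB_t$. Let $(X,Y)=(X_0,X_1)$ in stationarity. Since $u/(1+u)\asymp1-e^{-u}$,

$$K(f)\asymp\langle f,(I-S_1)f\rangle=\tfrac12E\{f(Y)-f(X)\}^2 .\tag{S.10}$$

The derivative $J_t$ of $X_t$ with respect to its starting point has norm at most $e^{2\theta t}$. For bounded smooth $\phi$ with bounded gradient, this gives

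$$|\nabla S_t\phi|\le e^{2\theta t}S_t|\nabla\phi| .\tag{S.11}$$

We also use the Bismut–Elworthy–Li formula (Elworthy and Li, 1994). For a unit vector $u$, it states that

$$u\cdot\nabla S_1\phi(x)=2^{-1/2}E_x\Big[\phi(X_1)\int_0^1J_tu\cdot dB_t\Big].$$

The stochastic integral has mean zero and bounded fourth moment. Hölder's inequality therefore gives

$$|\nabla S_1\phi(x)|\le C\big(E_x|\phi(X_1)-\phi(x)|^{4/3}\big)^{3/4}.\tag{S.12}$$

Both forms are bounded on $L^2(\mu)$, so we may assume that $f\in C_c^\infty$ and $K(f)=1$. Let $R\ge1$ satisfy $\theta R^2\le1$, and put

$$\eta=\mathcal F(f)+1/R,\qquad\gamma=|\nabla S_1f|,\qquad\rho=S_{2R}\gamma,\qquad\Delta=|f(Y)-f(X)| .$$

By the spectral theorem, $\|\rho\|\le\|\gamma\|\le1$ and $K(\rho)\le\|\nabla\rho\|^2\le1/R$. By (S.10), $E\Delta^2\le C$. We show that $\eta$ is bounded below.

*Step 1: truncated increments are small.* For $t,z\in\mathbb R$ and $r>0$, define

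$$\Psi_z(t,r)=r^{-1/2}(r-|t-z|)_+,\qquad\Psi_z(t,0)=0 .$$

Regard $\Psi(t,r)$ as an element of $L^2(dz)$. Its norm is at most $r$, and both of its partial derivatives have norm at most $\sqrt2$. It is therefore Lipschitz in $(t,r)$. Scaling from $r=1$ also gives

$$\|\Psi(t,r)-\Psi(t',r)\|_{L^2(dz)}\ge c\min(|t-t'|,r).$$

Put $\psi_z(x)=\Psi_z(f(x),\rho(x))$. Apply the second inequality of (S.9) to each $\psi_z$ and integrate over $z$. The Lipschitz property and the form of $\mathcal F$ give

$$\int K(\psi_z)\,dz\le C\{\mathcal F(f)+\mathcal F(\rho)+\theta\|\rho\|^2\}\le C\eta .$$

On the other hand,

$$c\min(\Delta,\rho(X))\le\|\psi(Y)-\psi(X)\|_{L^2(dz)}+\sqrt2\,|\rho(Y)-\rho(X)| .$$

By (S.10), it follows that $E\min(\Delta,\rho(X))^2\le C\eta$. Since $\Delta\rho\le\min(\Delta,\rho)(\Delta+\rho)$, the Cauchy–Schwarz inequality yields

$$E[\Delta\,\rho(X)]\le C\eta^{1/2}.\tag{S.13}$$

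*Step 2: the smooth part of $f$ has little energy.* Put $\omega_j(x)=E[\Delta^j\mid X=x]^{1/j}$. By (S.12) and Hölder's inequality, $\gamma\le C\sqrt{\omega_1\omega_2}$. Hence, by (S.13),

$$\|S_R\gamma\|^2=\langle\gamma,\rho\rangle\le C\langle\omega_1,\rho\rangle^{1/2}\langle\omega_2,\rho\rangle^{1/2}\le C\eta^{1/4}.$$

Let $g=S_{R+1}f$. By (S.11), $|\nabla g|\le CS_R\gamma$, so $K(g)\le C\eta^{1/4}$.

*Step 3: the remainder has little energy.* The spectral theorem gives $\|f-g\|^2\le4R\,K(f)=4R$. By (S.9),

$$K(f-g)\le C\{\mathcal F(f)+K(g)+\theta R\}\le C(\eta+\eta^{1/4}).$$

Thus $1=K(f)\le2K(g)+2K(f-g)\le C(\eta+\eta^{1/4})$. It follows that $\eta\ge2c_A$ for some $c_A\in(0,1]$ that does not depend on $R$. Choose $R=1/c_A$, which is allowed when $\theta\le\theta_A:=c_A^2$. Then $\mathcal F(f)\ge c_A$. ∎

## S-6 Proofs of the results of Section 3

*Proof of Theorem 3.1.* Here $\mu\asymp\pi$, so $K\asymp K_\pi$ and $\mathcal F:=\sum_T\mathcal F_T\asymp\mathcal E$. Lemmas S-3 and S-4 give (S.9) with an absolute $A$. Proposition S-5 completes the proof. ∎

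*Proof of Theorem 3.3.* The stated properties of $\mu$ come from Lemma S-2. For $f\in L^2(\mu)$, let $\bar f$ be its conditional mean under $\mu$ given the cell, and put

$$\mathcal F(f)=\sum_T\mathcal F_T(f)+\|f-\bar f\|_\mu^2 .$$

The last term is half the mean squared difference between the values of $f$ at two conditionally independent points of one cell. So $\mathcal F$ has the form required in Proposition S-5. Lemma S-4 and (S.6) give $\mathcal F\le CK$.

The gradients of $U$ at $x$ and $Tx$ differ by at most $L\sqrt d$, so the corresponding functions $\varphi_p$ agree up to constants. By (S.5), $\mathcal F(\tilde f)\asymp\mathcal E(f)$ for every grid function $f$. Lemma S-3 now gives, for every $f\in L^2(\mu)$,

$$K(f)\le2K(\bar f)+2\|f-\bar f\|_\mu^2\le C\{\mathcal F(\bar f)+\theta\|f\|_\mu^2+\mathcal F(f)\}.$$

Also $\mathcal F(\bar f)\le2\mathcal F(f)+C\|f-\bar f\|_\mu^2\le C\mathcal F(f)$. Hence (S.9) holds with an absolute $A$, and Proposition S-5 applies. We take $\theta_0\le1/12$ small enough for both theorems. ∎

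*Proof of Corollary 3.2.* For $0\le u\le1$,

$$\min\{\pi(x),\pi(x+w)\}\le e^{L|w|^2/8}\pi(x+uw),$$

and the exponential factor is unnecessary when $U$ is convex. Integrating $\nabla g$ along the segment gives $\mathcal E_W(g)\le\frac B2\|\nabla g\|_\pi^2$. Since $\mathcal E_W(f-g)\le2\|f-g\|_\pi^2$, we obtain $\mathcal E_W\le4BK_\pi\le CB\mathcal E$.

The variance bound follows from the spectral identity, valid for centred $f$ and any reversible kernel,

$$\operatorname{av}(f,P)+\operatorname{Var}_\pi f=2\sup_g\{2\langle f,g\rangle_\pi-\mathcal E(g)\}.\qquad∎$$

## S-7 Proof of Theorem 4.1

In our units, $m=\theta_0/(\kappa d)\le1$. We use two standard consequences of $\nabla^2V\ge mI$ (Bakry et al., 2014). First, $\mathcal L\ge m$ on centred functions. Second, hypercontractivity gives $\|S_{1/2}f\|_2\le\|f\|_{1+e^{-m}}$.

The first fact and (S.5) give

$$\mathcal E(f)\ge cK(\tilde f)\ge cm\operatorname{Var}_\mu\tilde f\ge cm\operatorname{Var}_\pi f,$$

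which is the bound on the gap.

Let $f$ be a probability density with respect to $\pi$, and put $D=\log\|f\|_\pi^2$. We claim that

$$\mathcal E(f)\ge c\|f\|_\pi^2\min(1,mD).\tag{S.14}$$

For $D\le1$, this follows from the gap. For $D>1$, hypercontractivity and Hölder's inequality give, with norms taken under $\mu$,

$$\frac{\langle\tilde f,S_1\tilde f\rangle}{\|\tilde f\|_2^2}\le\Big(\frac{\|\tilde f\|_1^2}{\|\tilde f\|_2^2}\Big)^{\tanh(m/2)}\le e^{-(D-6\theta)\tanh(m/2)}\le e^{-cmD}.$$

Then (S.14) follows from (S.10).

Since $0\le\bar P\le I$, we have $\|\bar Pf\|_\pi^2\le\|f\|_\pi^2-\mathcal E(f)/2$. The values $D_n$ of $D$ along the chain therefore satisfy

$$D_{n+1}\le D_n-c\min(1,mD_n).$$

After at most $CD_0$ steps, $D_n\le1/m$. After a further $Cm^{-1}\log\{1/(m\varepsilon)\}$ steps, $D_n\le\varepsilon^2$. The quantity $D_n$ dominates the relative entropy, so Pinsker's inequality proves the mixing bound.

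For (a), $d\nu/d\pi\le\kappa^{d/2}$. For (b), comparing a Gaussian sum with its integral gives

$$D_0\le\theta+d\log\{1+3/(h\sqrt m)\}\le Cd\log(q\kappa d).$$

For the last assertion of (b), normalize $e^{-U}$ on $\mathbb R^d$. Let $w(x)$ be its mass on the cell of $x$, and put $p=\nabla U(x)$. Taylor's theorem shows that $\log\{w(x)/(h^de^{-U(x)})\}$ is within $\theta h^2$ of $\Lambda(p)$, and $0\le\Lambda(p)\le h^2|p|^2$. Hence

$$\sum_x|w(x)-h^de^{-U(x)}|\le Ch^2\Big(\theta+\int|\nabla U|^2e^{-U}\Big)\le Ch^2,$$

because integration by parts bounds the integral by $Ld=\theta$. Normalizing the grid weights at most doubles this error. ∎

## S-8 Proofs of the optimality results

*Proof of Proposition 5.1.* The family generates a countable abelian group. By the theorem of Connes et al. (1981), the orbit relation of a nonsingular action of such a group is, off a null set, an increasing union of Borel equivalence relations $\mathcal R_n$ with finite classes. Since $\pi$ has no atoms, there is a union $A_n$ of $\mathcal R_n$-classes with $\pi(A_n)=1/2$. For the stationary chain,

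$$\mathcal E(\mathbf 1_{A_n})\le\Pr\{(X_0,X_1)\notin\mathcal R_n\}\to0,$$

while $\operatorname{Var}_\pi\mathbf 1_{A_n}=1/4$. ∎

*Proof of Proposition 5.2.* Let $\mathsf Q$ be the proposal. Write $dx\,\mathsf Q(x,dy)=k(x,y)\,\mathsf n(dx,dy)$, where $\mathsf n$ is the sum of the left side and its transpose.

For a unit vector $u$, let $\Sigma^{-1}=L(I-uu^\top)+muu^\top$ and $\pi=N(\zeta,\Sigma)$. The function $f(x)=\sqrt m\,u\cdot x$ has variance one. Put $w=y-x$. Bounding a minimum by a geometric mean gives

$$\mathcal E(f)\le\frac m2\int(u\cdot w)^2e^{-w^\top\Sigma^{-1}w/8}\,\pi\Big(\frac{x+y}2\Big)\sqrt{k(x,y)k(y,x)}\,d\mathsf n .$$

Average over $\zeta\sim N(0,2I/m-\Sigma)$. This replaces $\pi$ by the density $\phi$ of $N(0,2I/m)$, which satisfies

$$\phi\big((x+y)/2\big)=\sqrt{\phi(x)\phi(y)}\,e^{m|w|^2/16}.$$

Let $w_\perp$ be the component of $w$ orthogonal to $u$. The two exponential factors have product at most $e^{-L|w_\perp|^2/16}\le16/(eL|w_\perp|^2)$.

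Now average over uniform $u$. For $w\ne0$, the mean of $(u\cdot w)^2/|w_\perp|^2$ is $1/(d-3)$. Finally, by the Cauchy–Schwarz inequality,

$$\int\sqrt{\phi(x)k(x,y)\,\phi(y)k(y,x)}\,d\mathsf n\le1 .$$

The average of $\mathcal E(f)$ is thus at most $8/\{e\kappa(d-3)\}$, and some $(\zeta,u)$ gives the claim. ∎

*Proof of Proposition 5.3.* In each coordinate, at least $q\sqrt{d/\theta}$ grid points lie within $L^{-1/2}$ of the corresponding coordinate of $x_*$. Since $0\le U(x)-U(x_*)\le L|x-x_*|^2/2$, every grid point has probability at most

$$\big(e^{-1/2}q\sqrt{d/\theta}\big)^{-d}\le(q\sqrt d)^{-d}.$$

At most $(q\sqrt d)^d/4$ outputs can be produced with at most $d\log_2(q\sqrt d)-2$ flips. Together they have target probability at most $1/4$, and hence output probability at most $1/2$. ∎

## S-9 Comparison with expanders and other uses of deterministic moves

The use of two transverse shears to obtain expansion is due to Margulis (1973) and Gabber and Galil (1981). So is the idea of dividing frequency space according to the dominant coordinate. Our ordering by the first large index is modelled on arguments of Shalom (1999) and Kassabov (2007), and Step 4 of Lemma S-1 is a large sieve estimate of the kind in Donoho and Logan (1992).

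Finite sets of transformations with spectral gaps on continuous spaces are also known. Boutonnet et al. (2017) obtain local gaps in simple Lie groups, and Anshu et al. (2026) obtain gaps on the special unitary groups uniformly in the dimension. These results concern a measure that the transformations preserve. Here one family must serve every smooth target, with rejections, and even a typical cube of side $\sigma$ may carry density ratios exponential in $\sqrt d$. Sections S-3 to S-5 address this difficulty.

The form (3.1) is classical. Andrieu and Power (2026) use it to transfer Poincaré inequalities from the Langevin diffusion to RWM, so the comparison of RWM with the diffusion is not new here. Theorem 3.1 shows that the comparison survives when the proposal has only four atoms.

Randomness can also be saved by storing an auxiliary seed. This underlies the zig-zag product (Reingold et al., 2002) and the dependent streams of Murray and Elliott (2012) and Neal (2012). The generator of Nisan and Zuckerman (1996) reduces the randomness of an algorithm to the order of its memory, provided its running time is polynomial in that memory. A small total bit count is therefore available by general means. The new feature of Theorem 4.1(b) is that the optimal order is attained by a time-homogeneous, reversible Metropolis chain of bounded degree on the original grid.

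## References

Andrieu, C., Lee, A., Power, S. and Wang, A. Q. (2024). Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. *Ann. Appl. Probab.* 34, 4022–4071.

Andrieu, C. and Power, S. (2026). A direct approach to transferring Poincaré inequalities from diffusions to Markov chains. arXiv:2612.42881.

Anshu, A., Balasubramanian, S., Haferkamp, J., Harrow, A. W. and Tan, X. (2026). Depth-1 expanders on the unitary group and applications. arXiv:2609.01605.

Ascolani, F., Lavenant, H. and Zanella, G. (2024). Entropy contraction of the Gibbs sampler under log-concavity. arXiv:2410.00858.

Bakry, D., Gentil, I. and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.

Boutonnet, R., Ioana, A. and Salehi Golsefidy, A. (2017). Local spectral gap in simple Lie groups and applications. *Invent. Math.* 208, 715–802.

Connes, A., Feldman, J. and Weiss, B. (1981). An amenable equivalence relation is generated by a single transformation. *Ergodic Theory Dynam. Systems* 1, 431–450.

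Dey, K. K. and Bhattacharya, S. (2016). On geometric ergodicity of additive and multiplicative transformation based Markov chain Monte Carlo in high dimensions. *Braz. J. Probab. Stat.* 30. arXiv:1312.0915.

Dey, K. K. and Bhattacharya, S. (2017). A brief tutorial on transformation based Markov chain Monte Carlo and optimal scaling of the additive transformation. *Braz. J. Probab. Stat.* 31. arXiv:1307.1446.

Donoho, D. L. and Logan, B. F. (1992). Signal recovery and the large sieve. *SIAM J. Appl. Math.* 52, 577–591.

Dutta, S. and Bhattacharya, S. (2014). Markov chain Monte Carlo based on deterministic transformations. *Stat. Methodol.* 16, 100–116. arXiv:1106.5850.

Elworthy, K. D. and Li, X.-M. (1994). Formulae for the derivatives of heat semigroups. *J. Funct. Anal.* 125, 252–286.

Gabber, O. and Galil, Z. (1981). Explicit constructions of linear-sized superconcentrators. *J. Comput. System Sci.* 22, 407–420.

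Kassabov, M. (2007). Universal lattices and unbounded rank expanders. *Invent. Math.* 170, 297–326.

Margulis, G. A. (1973). Explicit constructions of concentrators. *Problemy Peredachi Informatsii* 9(4), 71–80.

Murray, I. and Elliott, L. T. (2012). Driving Markov chain Monte Carlo with a dependent random stream. arXiv:1204.3187.

Neal, R. M. (2012). How to view an MCMC simulation as a permutation, with applications to parallel simulation and improved importance sampling. arXiv:1205.0070.

Nisan, N. and Zuckerman, D. (1996). Randomness is linear in space. *J. Comput. System Sci.* 52, 43–52.

Payne, L. E. and Weinberger, H. F. (1960). An optimal Poincaré inequality for convex domains. *Arch. Rational Mech. Anal.* 5, 286–292.

Reingold, O., Vadhan, S. and Wigderson, A. (2002). Entropy waves, the zig-zag graph product, and new constant-degree expanders. *Ann. of Math.* 155, 157–187.

Shalom, Y. (1999). Bounded generation and Kazhdan's property (T). *Publ. Math. IHÉS* 90, 145–168.
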